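# Multi-Armed Bandits with Markovian Temporally-Partitioned Rewards: The Exact Exponent of the Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sequential decision problems, the reward of one decision arrives in pieces over a long period. In the $\beta$-spread model of van den Broek et al. (2023), the known regret bound charges for this wait through a term linear in the mean delay. We determine how far this term can be reduced when the pieces are generated by an unknown Markov chain with $S$ states. For $K$ arms and a reward spread uniformly over $\tau_{\max}$ rounds, the optimal term is of order $K^{1/(q+1)}\tau_{\max}^{q/(q+1)}$. Here $q=S$ if the partial rewards reveal the state, and $q=4S-6$ if they are a binary function of a hidden state. For a general spread, a fractional moment of the delay replaces its mean. We prove a lower bound for every policy and give an algorithm that matches it, for every spread, up to a factor $S$ and logarithmic factors.

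## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly pulls one of $K$ arms and learns from the rewards. With temporally-partitioned rewards (TP-MAB), introduced by Romano et al. (2022), each pull pays a sequence of partial rewards over the following rounds. Van den Broek et al. (2023) generalized this setting through the $\beta$-spread property, under which the $k$-th group of $\phi$ rounds carries at most a fraction $B(k)$ of the maximum reward. For rewards in $[0,1]$, their regret bound contains the delay term $2(K-1)\phi\,\mathbb E[Y]$, where $Y\sim B$.

Their motivating application is the recommendation of online courses, where students watch some lectures and then drop out. This application has structure that the $\beta$-spread property does not express. A student moves between a few levels of engagement, and the same mechanism drives early and late partial rewards. Moreover, many students are enrolled at once. The agent might therefore learn the value of a course long before anyone finishes it.

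We ask how much of the delay term can be removed in this way. The saving is polynomial, and its exponent depends on the number of engagement levels and on whether they are visible.

#### Our Contributions

1. We prove a regret lower bound for every spread when the partial rewards come from an $S$-state Markov chain, visible or hidden (Theorem 1).
2. We give an algorithm, `TP-SE-X`, whose regret matches this bound up to a factor $O(S\ln^{4/3}T)$ (Theorem 2).
3. Together, these results identify the optimal exponent of the delay. It is $1-\frac1{S+1}$ for visible states and $1-\frac1{4S-5}$ for hidden states, whereas the earlier bounds have exponent $1$.

## 2 Background and Related Work

For stochastic bandits with delayed feedback, Joulani et al. (2013) showed that delay adds to the regret a term proportional to the delay and to $K$. Lancewicki et al. (2021) and Schlisselberg et al. (2025) removed the factor $K$. The remaining linear dependence on a fixed delay is necessary without further structure. Manegueu et al. (2020) studied delays with polynomial tails. The TP-MAB bounds of Romano et al. (2022) and van den Broek et al. (2023) are also linear in the delay.

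Several works predict late outcomes from early ones. McDonald et al. (2023) use a Bayesian filter fitted to historical data, and Wu and Wager (2022) use a proportional hazards model. Tran et al. (2024) estimate long-term effects from short experiments under Markov and overlap assumptions. We assume neither historical data nor overlap, so a state that matters late may be very rare early. To our knowledge, the minimax cost of delay in this situation has not been determined before.

Our proofs build on several earlier ideas. The algorithm is a form of successive elimination (Even-Dar et al., 2006). Li et al. (2021) showed that doubling the horizon increases the expected visits to a state by a factor that depends only on $S$. Inequality (5) below is a form of this principle with the sharp exponent. For hidden states, it is classical that short words determine the law of the process (Blackwell and Koopmans, 1957; Gilbert, 1959). We obtain a quantitative statement from the interpolation argument of Turán's power sum method (Turán, 1984). That argument alone gives $q=4S-4$, and an additional cancellation is needed to reach $4S-6$.

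## 3 Problem Formulation

There are $K\ge2$ arms and a known horizon $T\ge K$. The reward of a pull is divided into $\alpha$ groups, called $z$-groups, of $\phi$ rounds each, and $\tau_{\max}=\alpha\phi$. We allow $\alpha=\infty$. For a pull at round $s$, the total $Z_k$ of group $k$ is available from round $s+k\phi$ onwards. The agent knows which pull produced each partial reward. Different pulls are independent, and pulls of the same arm are identically distributed.

The split of $Z_k$ among the rounds of its group is arbitrary. Our algorithm uses only completed groups, and our lower bounds pay each group in its last round. We normalize the maximum cumulative reward to $1$.

**Definition 1 (Regret).** Let $\mu_i$ be the mean of $\sum_kZ_k$ for arm $i$, let $\mu^*=\max_i\mu_i$, and let $\Delta_i=\mu^*-\mu_i$. The regret is $\mathcal R_T=\sum_i\Delta_i\,\mathbb E[N_i(T)]$, where $N_i(t)$ counts the pulls of arm $i$ in the first $t$ rounds.

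**Definition 2 ($\beta$-spread).** Let $B$ be a known, positive probability mass function on the groups, and let $Y\sim B$. The reward is $\beta$-spread if $Z_k=B(k)O_k$ with $O_k\in[0,1]$ for every $k$.

### 3.1 Solution Approach: Markovian Partial Rewards

**Definition 3 (Markovian partial rewards).** Fix a known $S\ge2$.

- In the *visible* class $\mathcal M_S$, the sequence $O_1,O_2,\dots$ is a time-homogeneous Markov chain on a known set of $S$ values that includes $0$ and $1$.
- In the *hidden* class $\mathcal H_S$, we have $O_k=\psi(X_k)$. Here $X_1,X_2,\dots$ is an unobserved time-homogeneous Markov chain on $S$ states, and $\psi$ maps the states onto $\{0,1\}$.

The initial law, the transition matrix and $\psi$ are unknown and may depend on the arm. No mixing assumption is made.

Set
$$q=S\ \text{ for }\mathcal M_S,\qquad q=4S-6\ \text{ for }\mathcal H_S .$$
The two classes, and the two values of $q$, coincide when $S=2$. Our bounds replace the delay $\phi k$ of group $k$ by its *effective delay*
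$$\lambda_K(k)=\min\Big\{T,\ \ \phi k,\ \ S\phi+K^{\frac1{q+1}}(\phi k)^{\frac q{q+1}}\Big\}.$$
We write $\mathcal R^*_T$ for the minimax regret when all arms belong to the class in question. The constants $c,C,C_0>0$ are universal.

## 4 Lower Bound on Regret

**Theorem 1.** *For both classes and every spread $B$,*
$$\mathcal R_T^*\ \ge\ c\Big(\sqrt{KT}+\frac1S\,\sup_{d}\ \mathbb P(Y\ge d)\,\lambda_K(d)\Big)\ \ge\ c\Big(\sqrt{KT}+\frac{\mathbb E[\lambda_K(Y)]}{S(1+\ln T)}\Big).$$

#### Comparison with the Lower Bound of van den Broek et al. (2023)

Their lower bound concerns the coefficient of $\ln T$ on a fixed instance, so it does not constrain the additive delay term. Theorem 1 constrains this term at every horizon.

If $S\ge\ln\tau_{\max}$, then $\lambda_K(k)\ge\min\{T,\phi k\}/e$. Hence, for $T\ge\tau_{\max}$, logarithmically many states already force the full mean delay $\phi\,\mathbb E[Y]$, up to logarithmic factors.

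#### Proof Sketch for Theorem 1

A student performs a slow random walk on $\{1,\dots,S\}$, starting from the fully engaged state $1$. The last state is reflecting for the good arm and absorbing for the bad arms. We choose the speed so that this difference affects all groups from $d$ onwards.

Fix $S$, and suppose that only a small fraction $x$ of the first $d$ groups has been observed. With visible states, the evidence is a step out of state $S$. It requires $S$ moves, so a pull carries information of order $x^S$.

With hidden states, the agent sees only whether the student is in state $1$. The evidence is now a round trip to $S$, which has probability of order $x^{2S-2}$. It looks like an ordinary short absence, which has probability of order $x^2$. The information is therefore of order $(x^{2S-2})^2/x^2=x^{4S-6}$.

In both cases, the good arm cannot be found until $(t/K)(t/\phi d)^q$ is of order one. The complete proof is in Appendix A.

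## 5 Proposed Algorithm and Regret Upper Bound

### 5.1 Proposed Algorithm: `TP-SE-X`

`TP-SE-X` is successive elimination with extrapolation. The algorithm `TP-UCB-FR-G` of van den Broek et al. replaces unseen partial rewards by zeros. We instead bound their means using all chains that fit the observed groups.

For integers $1\le r\le h$, the *skeleton* $V_j=O_{r+jh}$, $j\ge0$, belongs to the same class as $(O_k)$. We call any law for $(V_j)$ in this class a *model*. Models are compared with data through *tests*, which are functions of $V_0,\dots,V_w$:

- For $\mathcal M_S$, let $w=S$. The tests are the indicators of $\{V_j=x,V_{j+1}=y\}$ for $0\le j<S$ and all states $x,y$.
- For $\mathcal H_S$, let $w=2S-2$. The tests are the indicators of the $2^{w+1}$ possible words $(V_0,\dots,V_w)$.

In both cases there are at most $4^S$ tests.

Let $\ell=5\ln T$. At round $t$, we use the first $n=N_i(\lfloor t/2\rfloor)$ pulls of arm $i$. For these pulls, all groups $k\le m_t:=\lfloor t/(2\phi)\rfloor$ have been observed. If $n=0$, the confidence interval for $\mu_i$ is $[0,1]$. Otherwise it is
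$$[L_i,U_i]=\Big[\hat R_i-\sqrt{\ell/n},\ \hat R_i+\sqrt{\ell/n}\Big]+\sum_{k>m_t}B(k)\,J_{i,k},\tag{1}$$
where $\hat R_i$ is the empirical mean of $\sum_{k\le m_t}Z_k$ over these pulls.

To define the interval $J_{i,k}$, let $h=\lfloor m_t/(w+1)\rfloor$. If $h\ge1$, write $k=r+mh$ with $1\le r\le h$. Then $O_k=V_m$ with $m>w$, and $V_0,\dots,V_w$ have been observed. Call a model *plausible* if every test $F$, with empirical mean $\hat F$, satisfies
$$\Big|\sqrt{\mathbb E F}-\sqrt{\hat F}\Big|\le\sqrt{2S\ell/n}.\tag{2}$$
Let $J_{i,k}$ be the smallest closed interval that contains $\mathbb EV_m$ for all plausible models. If $h=0$ or no model is plausible, let $J_{i,k}=[0,1]$.

> **Algorithm 1: `TP-SE-X`**
>
> **Input:** $B$, $\phi$, $T$, and the class $\mathcal M_S$ or $\mathcal H_S$. Initially all arms are active.
>
> For $t=1,\dots,T$:
> 1. Compute $[L_i,U_i]$ by (1) for every active arm.
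> 2. Deactivate every arm $i$ with $U_i<L_j$ for some active arm $j$.
> 3. Pull an active arm with the fewest pulls so far.

Our results concern regret only. We make no claim about the running time of the optimization that defines $J_{i,k}$.

### 5.2 Regret Upper Bound of `TP-SE-X`

**Theorem 2.** *For both classes and every spread $B$, the regret of `TP-SE-X` satisfies*
$$\mathcal R_T\le C\Big(\sqrt{KT\ln T}+\mathbb E\big[\lambda_{K\ln T}(Y)\big]\Big).$$
*If the optimal arm is unique, it also satisfies*
$$\mathcal R_T\le C\Big(\sum_{i:\mu_i<\mu^*}\frac{\ln T}{\Delta_i}+\mathbb E\big[\lambda_{K\ln T}(Y)\big]\Big).$$

Since $q\ge2$, we have $\lambda_{K\ln T}\le(\ln T)^{1/3}\lambda_K$ for $T\ge3$. The two theorems therefore show that, up to a factor $O(S\ln^{4/3}T)$, the minimax regret is
$$\sqrt{KT}+\mathbb E[\lambda_K(Y)].$$

#### Comparison with the Upper Bound of `TP-UCB-FR-G`

The delay term of `TP-UCB-FR-G` is $2(K-1)\phi\,\mathbb E[Y]$. Ours never exceeds $C\phi\,\mathbb E[Y]$. It is also at most a constant times
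$$S\phi+(K\ln T)^{\frac1{q+1}}\,\mathbb E\big[(\phi Y)^{\frac q{q+1}}\big].$$
This polynomial improvement uses the Markov structure. By Theorem 1, it is impossible for general $\beta$-spread rewards.

The logarithmic term of `TP-UCB-FR-G` carries the factor $\sum_kB(k)^2$, which comes from treating the groups as independent. No such factor is possible in our classes, because they contain ordinary Bernoulli arms as chains that never move.

#### Proof Sketch of Theorem 2

The main step shows that extrapolating from round $t$ to group $k$ multiplies the squared estimation error by at most $(C\phi k/t)^q$. For visible states, we bound how fast the number of visits to a rare state can grow. For hidden states, we use the linear recurrence satisfied by the difference between two models.

Each active arm has order $t/K$ usable pulls. The interval for group $k$ thus starts shrinking at a time of order $\lambda_{K\ln T}(k)$, and its later widths sum to the same order. The complete proof is in Appendix B.

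## 6 Worked Settings

In this section $S$ is fixed, and $\tilde\Theta$ hides logarithmic factors.

#### Setting 1: Uniform Spread

For the $\alpha$-smooth caps $B(k)=1/\alpha$, take $d=\lceil\alpha/2\rceil$ in Theorem 1. Up to a factor $O(\sqrt{\ln T})$, the minimax regret is
$$\min\Big\{T,\ \sqrt{KT}+\phi+K^{\frac1{q+1}}\tau_{\max}^{\frac q{q+1}}\Big\}.$$
The first exponents of $\tau_{\max}$ are as follows.

| Number of states $S$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Visible | $2/3$ | $3/4$ | $4/5$ | $5/6$ |
| Hidden | $2/3$ | $6/7$ | $10/11$ | $14/15$ |

For example, let $K=S=2$, $\phi=1$ and $T=\tau_{\max}$. No reward is complete before the last decision, and the bounds that are linear in the delay are trivial. The minimax regret is nevertheless $\tilde\Theta(T^{2/3})$.

#### Setting 2: Unbounded Spread

Van den Broek et al. propose spreads with unbounded support as future work. Let $\mathbb P(Y\ge d)=d^{-\xi}$ with $\xi>0$, and fix $K$ and $\phi$. Our theorems give
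$$\mathcal R_T^*=\tilde\Theta\big(\sqrt T+T^{1-\xi(q+1)/q}\big).$$
Square-root regret is thus attainable, up to logarithms, exactly when $\xi\ge q/(2q+2)$. For two states, the threshold is $1/3$. The corresponding threshold for unstructured delays is $1/2$ (Manegueu et al., 2020).

## 7 Concluding Remarks and Future Work

For Markovian partial rewards, the mean delay in the $\beta$-spread regret bound can be replaced by the moment of order $q/(q+1)$, and by no moment of lower order. Hiding the state costs about as much as quadrupling the number of states.

Directions for future work include:

1. For hidden chains with arbitrary noisy emissions, our arguments place the optimal $q$ between $4S-6$ and $4S-4$ (see the remark in Appendix B). We do not close this gap.
2. The factor $S$ and the logarithms between Theorems 1 and 2 might be reduced.
3. It would be useful to attain the hidden-state rate with an algorithm whose running time is polynomial in $S$.

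## A Proof of Theorem 1

Both classes contain the chains that start with a random value in $\{0,1\}$ and never move. These are Bernoulli arms. For $T\ge K\ge2$, every policy has regret at least $\sqrt{KT}/20$ on some Bernoulli bandit, even with immediate feedback (Auer et al., 2002, proof of Theorem 5.1). It remains to prove the delay term. Fix a group index $d$.

### Step 1: Reduction to two chains

**Lemma 1.** *Let $\nu^+$ and $\nu^-$ be arm laws in the class, where the mean of $\nu^+$ exceeds that of $\nu^-$ by $\Delta$. Let $t\le T$, and let $D$ be the divergence $\mathrm{KL}(\nu^-\|\nu^+)$ between the laws of $O_1,\dots,O_m$, where $m=\lfloor(t-1)/\phi\rfloor$. If $tD/K\le1/8$, then $\mathcal R_T^*\ge\Delta t/4$.*

*Proof.* The first $t$ decisions use at most $m$ groups of any pull. We may therefore reveal $O_1,\dots,O_m$ at the time of each pull, and nothing afterwards.

When all arms have law $\nu^-$, some arm $i$ has $\mathbb E[N_i(t)]\le t/K$. Change the law of this arm to $\nu^+$. By the chain rule, the divergence between the two histories is at most $tD/K\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. In the new instance, $\mathbb E[N_i(t)]\le t/K+t/4\le3t/4$, and every other arm has gap $\Delta$. ∎

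### Step 2: A deterministic pair

Let $j=\min\{d,S-1\}$. Both chains pass deterministically through the same $j-1\le S-2$ states. At group $j$ they enter an absorbing state, whose value is $1$ under $\nu^+$ and $0$ under $\nu^-$. The gap is $\mathbb P(Y\ge j)$, and $D=0$ for $t=\min\{T,j\phi\}$. Lemma 1 gives
$$\mathcal R_T^*\ge\tfrac18\,\mathbb P(Y\ge d)\min\{T,\phi d,S\phi\}.\tag{3}$$
If $d<32S^2$, this minimum is at least $\lambda_K(d)/(32S)$, which suffices. From now on, assume $d\ge32S^2$.

### Step 3: A random walk pair

Let $\gamma=8S^2/d\le1/4$. Under $\nu^+$, the chain on $\{1,\dots,S\}$ starts at $1$ and moves as follows:

- from $1$ to $2$ with probability $\gamma/(S-1)$;
- from any other state to each of its neighbours with probability $\gamma$.

Otherwise it stays in place. The chain $\nu^-$ is the same, except that $S$ is absorbing. State $1$ has value $1$, and state $S$ has value $0$. In $\mathcal M_S$, the other states take the remaining values in any order. In $\mathcal H_S$, they all have value $0$.

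The chain $\nu^+$ is reversible, with $\pi(1)=1/2$ and $\pi(y)=1/(2S-2)$ for $y>1$. Its holding probabilities are at least $1/2$, so its eigenvalues are nonnegative. The spectral decomposition then gives $\mathbb P^+(X_k=1)\ge\pi(1)=1/2$ for all $k$.

Let $\sigma$ be the number of steps needed to reach $S$. In a birth-and-death chain with matrix $A$, the expected passage time from $y$ to $y+1$ is $\pi(\{1,\dots,y\})/(\pi(y)A(y,y+1))$. Here this is at most $2S/\gamma$, so $\mathbb E\sigma\le2S^2/\gamma=d/4$.

Couple the two chains until they reach $S$. Then
$$\mathbb E^+O_k-\mathbb E^-O_k=\mathbb E^+\big[O_k\mathbf 1\{\sigma<k\}\big].$$
This is nonnegative for all $k$. For $k\ge d$, it is at least $1/2-1/4$ by Markov's inequality. Hence $\Delta\ge\mathbb P(Y\ge d)/4$.

### Step 4: The divergence of a prefix

**Lemma 2.** *If $x:=\gamma m\le S/2$, the divergence between the first $m$ groups satisfies $D\le(60x/S)^q$.*

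*Proof for $\mathcal M_S$.* The transition matrices differ only in row $S$, where the divergence is $-\ln(1-\gamma)\le2\gamma$. Being at $S$ after $l$ steps requires $S-1$ upward steps, so it has probability at most $\binom l{S-1}\gamma^{S-1}$. The chain rule gives
$$D\le2\gamma\sum_{l<m}\binom l{S-1}\gamma^{S-1}=2\binom mS\gamma^S\le2(ex/S)^S\le(60x/S)^S .$$

*Proof for $\mathcal H_S$.* Put $b=2S-3$, so that $q=2b$ and $x\le S/2\le b$. The observations consist of runs of ones separated by excursions away from state $1$. The two laws differ only in the length $J$ of an excursion, which is the number of steps needed to go from state $2$ to state $1$.

Let $f(j)=\mathbb P^+(J=j)$. Let $a(j)$ be the probability under $\nu^+$ that $J=j$ and the excursion visits $S$. Then $\mathbb P^-(J=j)=f(j)-a(j)$.

An excursion counted by $a(j)$ makes $S-2$ upward steps and then $S-2$ downward steps at some of its first $j-1$ times. It also steps down at time $j$. A union bound over these times gives
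$$a(j)\le\binom{j-1}{b-1}\gamma^b,\qquad \sum_{j\le m}a(j)\le\binom mb\gamma^b\le\frac{x^b}{b!}.$$

By considering excursions that wait in state $2$, and using $1-2\gamma\ge e^{-4\gamma}$, we also have
$$f(j)\ge\gamma e^{-4x}\quad(j\le m),\qquad \mathbb P^+(J>m)\ge e^{-4x}.$$
Since $\mathrm{KL}\le\chi^2$, the divergence between the two laws of $\min\{J,m+1\}$ is at most
$$\sum_{j\le m}\frac{a(j)^2}{f(j)}+\frac{\big(\sum_{j\le m}a(j)\big)^2}{\mathbb P^+(J>m)}\le e^{4x}\,\frac{b\,x^{2b-1}+x^{2b}}{(b!)^2}.$$

The first $m$ observations can be generated as follows. At each visit to state $1$, toss a coin that decides whether an excursion starts. If one starts, draw $\min\{J,m+1\}$. The coins have the same law in both models, and the expected number of draws is at most $\gamma m=x$. The chain rule and data processing yield
$$D\le e^{4x}(b+x)\frac{x^{2b}}{(b!)^2}\le\Big(\frac{\sqrt2\,e^3x}{b}\Big)^{2b}\le\Big(\frac{60x}S\Big)^q .$$
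Here we used $x\le b$, $2b\le2^b$, $b!\ge(b/e)^b$ and $b\ge S/2$. ∎

### Final Step

Let
$$u=\min\Big\{T,\ \phi d,\ K^{\frac1{q+1}}(\phi d)^{\frac q{q+1}}\Big\},\qquad t=\Big\lceil\frac u{1000S}\Big\rceil .$$
If $t=1$, then $D=0$. Otherwise $t\le u/(500S)$ and
$$x\le\frac{\gamma(t-1)}{\phi}\le\frac{8S}{1000}\cdot\frac u{\phi d}\le\frac S2 .$$
Lemma 2 then gives $D\le(u/\phi d)^q\le K/u$. In both cases $tD/K\le1/8$, so Lemma 1 gives
$$\mathcal R^*_T\ge\frac{\mathbb P(Y\ge d)\,u}{16000\,S}.\tag{4}$$
Since $\lambda_K(d)\le\min\{T,\phi d,S\phi\}+u$, inequalities (3) and (4) prove the first claim.

For the second claim, let $W=\sup_d\mathbb P(Y\ge d)\lambda_K(d)$, which lies in $[1,T]$. As $\lambda_K$ is nondecreasing, $\mathbb P(\lambda_K(Y)>s)\le\min\{1,W/s\}$. Integrating over $0<s<T$ gives $\mathbb E[\lambda_K(Y)]\le W(1+\ln T)$. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

**Fact 1.** *Let $\hat p$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $p$. For $\epsilon>0$,*
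$$\mathbb P(|\hat p-p|\ge\epsilon)\le2e^{-2n\epsilon^2},\qquad \mathbb P\big(|\sqrt{\hat p}-\sqrt p|\ge\epsilon\big)\le2e^{-n\epsilon^2}.$$

Indeed, Theorem 1 of Hoeffding (1963) bounds the tail of $\hat p$ beyond $y$ by $e^{-n\,\mathrm{kl}(y,p)}$. The Bernoulli divergence $\mathrm{kl}(y,p)$ is at least $2(y-p)^2$ and at least $(\sqrt y-\sqrt p)^2$.

**Lemma 3 (Extrapolation).** *There is a universal $C_0\ge1$ with the following property. Suppose two models in the same class satisfy $|\sqrt{\mathbb EF}-\sqrt{\mathbb E'F}|\le\delta$ for every test $F$. Then, for all $m\ge w$,*
$$|\mathbb EV_m-\mathbb E'V_m|^2\le\delta^2\,(C_0m/S)^q .$$

In the two proofs below, $\rho,\rho'$ are the initial laws of the models and $A,A'$ are their transition matrices.

### B.2 Proof of Lemma 3 for Visible States

We first show that, entrywise and for every $l\ge0$,
$$A^l\le\sum_{j=0}^{S-1}\binom ljA^j.\tag{5}$$
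Erasing the loops of an $l$-step trajectory from $x$ to $y$ leaves a path $x=x_0,\dots,x_j=y$ with $j\le S-1$. The trajectory traverses the edges of this path in order. Fix the path and the $j$ times at which its edges are traversed. By the Markov property, this event has probability at most $\prod_iA(x_{i-1},x_i)$. Summing over times and paths proves (5).

Let $p_j$ and $p'_j$ be the laws of $V_j$, and let $H_x=\|\sqrt{A(x,\cdot)}-\sqrt{A'(x,\cdot)}\|_2$. For $j<S$, the vectors $\sqrt{p_j(x)A(x,\cdot)}$ and $\sqrt{p'_j(x)A'(x,\cdot)}$ are within Euclidean distance $\sqrt S\delta$. Their norms $\sqrt{p_j(x)}$ and $\sqrt{p_j'(x)}$ therefore also differ by at most $\sqrt S\delta$. The triangle inequality gives $\sqrt{p_j(x)}H_x\le2\sqrt S\delta$. Thus
$$\sum_xp_j(x)H_x^2\le4S^2\delta^2\quad(j<S),\qquad\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le S^2\delta^2 .\tag{6}$$

For any probability vectors $p$ and $p'$,
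$$\mathrm{KL}\Big(p\,\Big\|\,\frac{p+p'}2\Big)\le\sum_y\frac{(p(y)-p'(y))^2}{2(p(y)+p'(y))}\le\|\sqrt p-\sqrt{p'}\|_2^2 .$$
Consider the intermediate chain with initial law $(\rho+\rho')/2$ and matrix $(A+A')/2$. By the chain rule, (5) and (6), the divergence from the first model to this chain on $V_0,\dots,V_m$ is at most
$$S^2\delta^2+\sum_{l<m}\sum_xp_l(x)H_x^2\ \le\ 4S^2\delta^2\Big(1+\sum_{j<S}\binom m{j+1}\Big)\ \le\ 4S^2\delta^2\Big(\frac{em}S\Big)^S .$$
The same bound holds for the second model by symmetry. Applying Pinsker's inequality twice and using $8S^2\le6^S$, we obtain
$$|\mathbb EV_m-\mathbb E'V_m|^2\le8S^2\delta^2(em/S)^S\le\delta^2(17m/S)^S.\qquad∎$$

### B.3 Proof of Lemma 3 for Hidden States

Recall that $w=2S-2$. Let $g(l)=\mathbb EV_l-\mathbb E'V_l$ and $\epsilon=2^{S+1}\delta$.

Let $G$ be a function of $(V_0,\dots,V_w)$ with $|G|\le1$ that vanishes outside a set $E$ of words. There are fewer than $4^S$ words, so the Cauchy–Schwarz inequality gives
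$$|\mathbb EG-\mathbb E'G|\le\delta\sum_{\omega\in E}\Big(\sqrt{\mathbb P(\omega)}+\sqrt{\mathbb P'(\omega)}\Big)\le\epsilon\sqrt{\max\{\mathbb P(E),\mathbb P'(E)\}}.\tag{7}$$
In particular, $|g(l)|\le\epsilon$ for $l\le w$.

Let $M$ be the block-diagonal matrix with blocks $A$ and $A'$, and let $\kappa=\max_x(1-M(x,x))$. If $\kappa=0$, then $g$ is constant and the final bound (11) is immediate. Assume $\kappa>0$.

By Gershgorin's theorem, all eigenvalues of $M$ and of its principal submatrices lie in
$$\Omega=\{z\in\mathbb C:\ |z|\le1,\ |1-z|\le2\kappa\}.$$

For a polynomial $P(z)=\sum_lc_lz^l$ and a sequence $f$, write $P[f]=\sum_lc_lf(l)$. Put $\eta=w2^w\kappa\epsilon$. If $P$ is monic of degree $w$ with all roots in $\Omega$, and $|f(l)|\le\epsilon$ for $l\le w$, then
$$\big|P[f]-(z-1)^w[f]\big|\le\eta.\tag{8}$$
To see this, move the $w$ roots to $1$ one at a time. Each move changes the coefficient vector by at most $2\kappa\cdot2^{w-1}$ in $\ell_1$ norm.

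**The highest finite difference gains a factor $\kappa$.** For $y\in\{0,1\}$, let
$$I^y_l=\mathbf 1\{V_0=\dots=V_l=y\},\qquad g_y(l)=\mathbb EI^y_l-\mathbb E'I^y_l.$$
Then $g_y(l)=v_yM_y^l\mathbf 1$, where $v_y$ and $M_y$ are the restrictions of $(\rho,-\rho')$ and $M$ to the states with value $y$.

Each model has a state of each value, so $M_y$ has at most $2S-2=w$ rows. Multiply its characteristic polynomial by a power of $z-1$ to obtain a polynomial $P$ of degree $w$. The Cayley–Hamilton theorem gives $P[g_y]=0$. By (7) and (8),
$$|(z-1)^w[g_y]|\le\eta.$$

On words that change value at most once, $V_l=I^1_l+I^0_0-I^0_l$. On all other words, the two sides differ by at most $1$. A change of value requires a change of state, so these other words have total probability at most $w^2\kappa^2$ in either model. By (7),
$$|g(l)-g_1(l)-g_0(0)+g_0(l)|\le w\kappa\epsilon\qquad(l\le w).$$
The polynomial $(z-1)^w$ annihilates constant sequences, and its coefficients have $\ell_1$ norm $2^w$. Therefore
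$$|(z-1)^w[g]|\le3\eta.\tag{9}$$

**Interpolation.** Let $z_0=1$. Let $z_1,\dots,z_w$ be the eigenvalues of $A$ and $A'$, with multiplicity, after removing one eigenvalue $1$ from each matrix. Since $\sum_i(1-z_i)=\operatorname{tr}(\mathrm{Id}-M)\ge\kappa$, we may order them so that $|1-z_w|\ge\kappa/w$.

Let $P_j(z)=\prod_{i<j}(z-z_i)$. Both characteristic polynomials divide $P_{w+1}$, so $P[g]=0$ for every multiple $P$ of $P_{w+1}$. Newton's interpolation formula for $z^m$ now gives
$$g(m)=\sum_{j=0}^w\mathsf h_{m-j}(z_0,\dots,z_j)\,P_j[g].\tag{10}$$
Here $\mathsf h_n$ is the sum of all monomials of degree $n$ in its arguments. This formula is also valid for repeated nodes.

The coefficient of index $j$ has $\binom mj$ monomials, each of modulus at most $1$, and $|P_j[g]|\le2^j\epsilon$. We use these bounds for $j<w$.

For $j=w$, (8) and (9) give $|P_w[g]|\le4\eta$. The recursion for divided differences gives
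$$|\mathsf h_{m-w}(z_0,\dots,z_w)|=\frac{|\mathsf h_{m-w+1}(z_1,\dots,z_w)-\mathsf h_{m-w+1}(z_0,\dots,z_{w-1})|}{|z_w-1|}\le\frac{2w}\kappa\binom m{w-1}.$$
The factor $\kappa$ cancels in the product, and we obtain
$$|g(m)|\le2^w\epsilon\sum_{j<w}\binom mj+8w^22^w\epsilon\binom m{w-1}\le9w^22^w\epsilon\Big(\frac{em}{w-1}\Big)^{w-1}.\tag{11}$$

Finally, $2(w-1)=q$, $w-1\ge S/2$, and both $w$ and $S$ are at most $q$. Squaring (11) proves the lemma with a universal $C_0$. ∎

### B.4 Deriving the Upper Bound

**The good event.** Generate the outcomes of $T$ pulls of each arm in advance. Consider the event that, for every arm and every $n\le T$, the first $n$ pulls satisfy the following:

- For every $m\le T$, the empirical mean of $\sum_{k\le m}Z_k$ is within $\sqrt{\ell/n}$ of its expectation.
- For all $1\le r\le h\le T$, the true skeleton model satisfies (2).

By Fact 1, this event fails with probability at most
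$$2KT^2e^{-2\ell}+2KT^34^Se^{-2S\ell}\le4/T.$$
Failure thus contributes at most $4$ to the regret. We work on the good event, where every interval (1) contains its mean and no optimal arm is deactivated.

**Numbers of pulls.** By line 3 of the algorithm, an active arm has at most one pull fewer than any other arm. Let $n_t$ be the smallest value of $N_i(\lfloor t/2\rfloor)$ among the arms active at round $t$. For $t\ge2K$,
$$n_t\ge\lfloor t/(2K)\rfloor\ge t/(4K).$$

**Widths of the extrapolated intervals.** Group $k$ is extrapolated only when $t<2\phi k$. Suppose also that $t\ge\max\{2K,4S\phi\}$. Since $w+1\le2S$, we have $h\ge1$ and $h\ge t/(8S\phi)$. Thus $m/S\le8\phi k/t$ in the representation $k=r+mh$.

Any two plausible models satisfy the hypothesis of Lemma 3 with $\delta^2=8S\ell/n_t$. The squared width of $J_{i,k}$ is therefore at most
$$\frac{32SK\ell}t\Big(\frac{8C_0\phi k}t\Big)^q\le\Big(\frac{t_k}t\Big)^{q+1},\qquad t_k:=32C_0(K\ell)^{\frac1{q+1}}(\phi k)^{\frac q{q+1}},$$
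where we used $32S\le4^{q+1}$.

Let $e_{t,k}$ be the largest width of $J_{i,k}$ among the active arms, with $e_{t,k}=0$ if $t\ge2\phi k$. All widths are at most $1$. Since $q\ge2$ and $\int_0^\infty\min\{1,(t_k/t)^{3/2}\}\,dt=3t_k$,
$$\sum_{t=2K}^Te_{t,k}\le\min\{T,\ 2\phi k,\ 4S\phi+3t_k\}.$$
Setting $e_t=\sum_kB(k)e_{t,k}$, we conclude that
$$\Lambda:=\sum_{t=2K}^Te_t\le C\,\mathbb E[\lambda_{K\ln T}(Y)].$$

**The minimax bound.** The arm $i_t$ pulled at round $t$ has survived comparison with an optimal arm. Its gap is therefore at most the sum of the widths of their two intervals. For $t\ge2K$, this gives
$$\Delta_{i_t}\le4\sqrt{\ell/n_t}+2e_t.\tag{12}$$
Summing over the rounds, the regret on the good event is at most $2K+16\sqrt{KT\ell}+2\Lambda$. This proves the first bound.

**The gap-dependent bound.** Suppose the optimal arm is unique. Let $t^*$ be the last round in which a suboptimal arm is pulled. Write $N_i=N_i(t^*)$ and $R=\sum_i\Delta_iN_i$.

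Let $j_s=N_{i_s}(s)$ be the ordinal number of the pull at round $s$ among the pulls of its arm. For $t\ge2K$ and $s=\lfloor t/2\rfloor$, we have $n_t\ge\max\{1,j_s-1\}\ge j_s/2$. Each $s$ arises from at most two rounds $t$, so
$$\sum_{t=2K}^{t^*}4\sqrt{\ell/n_t}\le8\sqrt{2\ell}\sum_{s\le t^*}j_s^{-1/2}\le16\sqrt{2\ell}\sum_i\sqrt{N_i}.$$

After round $t^*$, the optimal arm has no more pulls than arm $i_{t^*}$. The last expression is therefore at most
$$32\sqrt{2\ell}\sum_{i:\Delta_i>0}\sqrt{N_i}\le\frac R2+1024\sum_{i:\Delta_i>0}\frac\ell{\Delta_i}.$$
Summing (12) and rearranging gives
$$R\le4K+4\Lambda+2048\sum_{i:\Delta_i>0}\frac{\ell}{\Delta_i}.$$
Since $K\le2\sum_{i:\Delta_i>0}1/\Delta_i$, the second bound follows. ∎

**Remark (noisy emissions).** Suppose that, given the hidden states, the $O_k\in[0,1]$ are independent, each with a law that depends only on $X_k$. Use $V_0,\dots,V_w$ themselves as tests, with $w=2S-2$. Then $|g(l)|\le2\delta$ for $l\le w$, and (10) alone gives $|g(m)|\le2^{w+1}\delta(em/w)^w$. Lemma 3 and Theorem 2 therefore hold for this class with $q=4S-4$. The class contains $\mathcal H_S$, so Theorem 1 holds for it with $q=4S-6$.
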